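# A short proof of convergence to global optima for scaled genetic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Schmitt's convergence theorem for scaled genetic algorithms (Theoret. Comput. Sci. 310 (2004) 181, Theorem 3.3.2) and of its two corollaries, under their original hypotheses. These require that some creatures are strictly fittest in every population containing them, that the mutation and crossover rates decay as prescribed powers of time, that the selection exponent is a sufficiently large multiple of the logarithm of time, and that the population size $s$ exceeds a prescribed multiple of the genome length. The conclusion is strong ergodicity, with a limit supported on uniform populations of optimal creatures. The proof rests on the observation that the chain forgets its past at a rate of order at least $t^{-1/s}$, while its transition matrix changes by $O(1/t)$ per step. No summability of the steady-state distributions is then needed. Under the hypotheses of the theorem itself, where crossover is annealed quickly, we also show that the limit gives equal weight to all optima.

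*Keywords:* Scaled genetic algorithms; Strong ergodicity; Doeblin's condition; Power-law scaled proportional selection

## 0. Introduction

The purpose of this paper is to simplify the proof of the main result of Schmitt [7], which states that a suitably scaled genetic algorithm converges to global optima. The algorithm repeats the cycle in Table 1. Steps 1 and 2, together called *mixing*, may also be performed in the opposite order.

**Table 1.** Cycle number $t$.

| Step | Operation |
|---|---|
| 1 | Crossover with rate $\chi_t$ |
| 2 | Mutation with rate $\mu(t)$ |
| 3 | Selection proportional to the $g(t)$th power of fitness |

We have two objectives.

1. We prove [7, Theorem 3.3.2, Corollaries 3.3.3 and 3.3.4] with unchanged hypotheses and conclusions. The only tools are the geometric series, the mean value theorem and Cramer's rule.
2. We identify the limit distribution under the hypotheses of [7, Theorem 3.3.2]. This is done in Section 4.1 and is not needed for the first objective.

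Davis and Principe [3] proposed to anneal genetic algorithms in analogy with simulated annealing. Cerf [2] obtained convergence by Freidlin–Wentzell theory, for populations above a critical size that depends on the problem. De Silva and Suzuki [4] and Suzuki [11] studied the concentration of the stationary distribution on optimal uniform populations. Closest to the present paper are [7] and Schmitt's introductory account [8], which treats the binary alphabet with one-cutpoint crossover. Schmitt and Droste [9] treat genetic programming, with convergence towards a set of distributions.

The proof in [7] derives weak ergodicity from a lower bound of order $1/t$ on all entries of the transition matrix $G_t$. At that rate, strong ergodicity is delicate. It is obtained from the criterion of Isaacson and Madsen [5], which requires $\sum_t\|w_{t+1}-w_t\|_1<\infty$ for the steady states $w_t$. This summability is proved by a lemma on series with real exponents. Frobenius theory gives uniqueness of $w_t$, and a mutation flow inequality gives uniformity of the limit populations.

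We avoid all of these steps. To forget the past, it suffices that *one* population can be reached from everywhere. An optimal uniform population is reached by mutating a single creature and selecting it $s$ times, which has probability of order at least $t^{-1/s}$. Consequently, only the last $\sqrt t$ cycles matter, and during these $G_t$ is nearly constant. The same margin lets us replace the selection exponent by $B\log t$. The steady state then becomes a quotient of finite sums of powers of $t$, whose limit is read off from the leading terms.

The ingredients have precedents. The two probability estimates in Section 3.2 are essentially those in Parts 3a and 3b of the proof of [7, Theorem 3.3.2], where they serve only to locate the limit. Our point is that the first of them also yields uniqueness and strong ergodicity. Lemma 1.2.1 is Doeblin's classical argument. Its second part is a known perturbation estimate, see Seneta [10] and Walton [13, Theorem 1]. Comparing the most recent steps with a frozen transition matrix is the method of Roberts and Rosenthal [6]. Cramer's rule is applied to the steady state in [3,7], and regularity of transition probabilities as functions of time is exploited by Anily and Federgruen [1]. Everything we use is proved below.

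## 1. Notation and preliminaries

### 1.1. Creatures and populations

Let $\mathscr A=\mathbf Z/\alpha\mathbf Z$ be the alphabet, $\alpha\ge2$. The set of *creatures* is $\mathscr C=\mathscr A^\ell$ with $\ell\ge2$. The set of *populations* is $\wp=\mathscr C^s$, where $s\ge4$ is even as in [7]. A population has $L=\ell s$ *spots*, each holding a letter. Let $\mathscr U$ be the set of *uniform* populations $\bar c=(c,\dots,c)$, $c\in\mathscr C$.

We identify populations with the unit vectors of $\mathbf C^\wp$. For a vector $v$ and $A\subset\wp$, let $v(A)$ be the sum of the coordinates of $v$ over $A$. Let $\mathscr S$ be the set of probability distributions over $\wp$. Stochastic matrices have column sums $1$, and $\langle q,Xp\rangle$ is the probability of passing from $p$ to $q$ under $X$. We write $\|\cdot\|_1$ for the $\ell^1$-norm and for its operator norm, the largest absolute column sum.

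A sequence $(G_t)_{t\ge t_0}$ of stochastic matrices is *strongly ergodic* with limit $w_\infty$ if, for every $t_1\ge t_0$,

$$\lim_{t\to\infty}\ \sup_{v\in\mathscr S}\|G_tG_{t-1}\cdots G_{t_1}v-w_\infty\|_1=0 .$$

The symbols $O$, $o$ and $\asymp$ refer to $t\to\infty$, with all other data fixed.

### 1.2. Stochastic matrices

**Lemma 1.2.1.** *Let $G$ be stochastic, $u\in\wp$ and $\delta\in(0,1]$. Suppose that $\langle u,Gp\rangle\ge\delta$ for all $p\in\wp$. Let $R$ be obtained from $G$ by subtracting $\delta$ from each entry of row $u$. Then:*

1. *$\mathbf 1-R$ is invertible, and $w=\delta(\mathbf 1-R)^{-1}u$ lies in $\mathscr S$ and spans the invariant vectors of $G$.*
2. *If $X_1,\dots,X_N$ are stochastic and $\|X_j-G\|_1\le\eta$ for all $j$, then for every $v\in\mathscr S$*
$$\|X_N\cdots X_1v-w\|_1\le 2(1-\delta)^N+\eta/\delta .$$

**Proof.** The matrix $R$ is non-negative with column sums $1-\delta$. Hence $(\mathbf 1-R)^{-1}=\sum_{j\ge0}R^j$ and $w\in\mathscr S$. Since $Gx=Rx+\delta\,x(\wp)\,u$, the equation $Gx=x$ is equivalent to $x=x(\wp)\,w$. This gives (1).

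For $v\in\mathscr S$ we have $X_jv-w=(X_j-G)v+R(v-w)$. Thus $\|X_jv-w\|_1\le\eta+(1-\delta)\|v-w\|_1$, and iteration gives (2). □

**Lemma 1.2.2.** *Let $G$ be stochastic, $w=Gw\in\mathscr S$ and $A\subset\wp$. Suppose that $G$ enters $A$ with probability at least $\delta>0$ from each population outside $A$, and leaves $A$ with probability at most $\varepsilon$ from each population in $A$. Then $w(\wp\setminus A)\le\varepsilon/\delta$.*

**Proof.** Invariance gives $w(\wp\setminus A)\le\varepsilon+(1-\delta)\,w(\wp\setminus A)$. □

### 1.3. Power quotients

A *power sum* is a finite sum $\sum_ja_jt^{b_j}$ with real $a_j,b_j$. A *power quotient* is a function that agrees, for large $t$, with a quotient of two power sums with non-zero denominator. Power quotients are closed under addition, subtraction, multiplication, and division by a non-zero power quotient.

**Lemma 1.3.1.** *A bounded power quotient converges as $t\to\infty$.*

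**Proof.** A non-zero power sum is asymptotic to its leading term. Hence a non-zero power quotient is asymptotic to some $at^b$ with $a\ne0$. Boundedness forces $b\le0$. □

## 2. The genetic operators

We recall the model of [7].

### 2.1. Mutation

Let $\mathbf m_1$ replace a letter by a uniformly chosen different letter. Let $\mathbf m_0$ replace it by a uniformly chosen one of its $2n$ nearest cyclic neighbors, where $1\le n<\alpha/2$ is fixed. For $\alpha=2$, put $\mathbf m_0=\mathbf m_1$.

Let $\mu\in(0,\frac12)$ and $\mu_0\in(0,1]$. *Mutation* $M_{\mu_0,\mu}$ chooses each spot independently with probability $\mu$. It alters the chosen spots independently according to $(1-\mu_0)\mathbf m_0+\mu_0\mathbf m_1$. The entries of $M_{\mu_0,\mu}$ are polynomials in $\mu_0$ and $\mu$. After mutation, a given spot holds any prescribed letter, including its old one, with probability at least

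$$\mu\mu_0/(\alpha-1). \tag{1}$$

### 2.2. Crossover

A *rational generalized crossover* is a family of stochastic matrices $C(\chi)$, $\chi\in[0,1]$, with $C(0)=\mathbf 1$, whose entries are rational functions of $\chi$ without poles in $[0,1]$. In [7] it is also required to fix uniform populations, which we shall not need. Since the entries have bounded derivatives, crossover changes the population it receives with probability $O(\chi)$. Therefore

$$\text{mixing changes a given population with probability } O(\mu+\chi). \tag{2}$$

Two examples with polynomial entries occur in the corollary.

- *Regular crossover* chooses each pair $(c_1,c_2),\dots,(c_{s-1},c_s)$ independently with probability $\chi$. The members of a chosen pair exchange their letters on a random set of spots. This set is determined by one cutpoint, by two cutpoints, or uniformly at random.
- *Spot-wise gene-lottery crossover* chooses each of the $L$ spots independently with probability $\chi$. A chosen spot receives the corresponding letter of a uniformly drawn member of the old population.

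### 2.3. The fitness function and selection

The fitness $f(c,p)\ge0$ is defined for each member $c$ of each population $p$. Every population has a member of positive fitness. We assume that there is a non-empty set $\mathscr C_{\max}$ of *optimal* creatures such that, within every population, all optimal members have the same fitness and all other members have smaller fitness than they do. Put $\Omega=\mathscr C_{\max}^{\,s}$.

Fix $\rho>1$ such that

$$f(d,p)\le f(c,p)/\rho\quad\text{whenever } c,d\in p,\ c\in\mathscr C_{\max},\ d\notin\mathscr C_{\max}. \tag{3}$$

The constant $\rho_2(f)$ of [7] is the largest such $\rho$. If it is infinite, then $\rho$ may be taken arbitrarily large.

For $g>0$, *selection* $S_g$ forms a new population from $p=(c_1,\dots,c_s)$ by $s$ independent draws. Each draw takes position $\sigma$ with probability

$$\pi_\sigma=f(c_\sigma,p)^g\Big/\sum_{\nu=1}^s f(c_\nu,p)^g. \tag{4}$$

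The entries of $S_g$ are polynomials in the $\pi_\sigma$. A position of maximal fitness has $\pi_\sigma\ge1/s$. Hence

$$\langle\bar c,S_gp\rangle\ge s^{-s}\quad\text{for every fittest member } c \text{ of } p. \tag{5}$$

## 3. Convergence of scaled genetic algorithms

### 3.1. The schedules and a comparison matrix

Fix $t_0\in\mathbf N$, $\kappa_0\ge1$, $\phi_M,B,r>0$ and $\phi_C\in(0,2^r]$. For $t\ge t_0$ put

$$\mu(t)=\phi_Mt^{-1/(\kappa_0L)},\qquad \chi_t=\phi_C\,\mu(t)^r,\qquad g(t)=B\log(t-t_0+2), \tag{6}$$

$$\mu_0(t)=\begin{cases}\phi_0'-\phi_0\,\mu(t)&\text{if }\kappa_0=1\quad(\phi_0\ge0),\\ \phi_0\,\mu(t)^{\kappa_0-1}&\text{if }\kappa_0>1\quad(\phi_0>0).\end{cases} \tag{7}$$

The constants are such that $\mu(t)<\frac12$ and $\mu_0(t)\in(0,1]$ for all $t\ge t_0$. These are all the mutation schedules of [7, Theorem 3.2.1]. We often omit the argument $t$. In both cases of (7), $\mu\mu_0\asymp\mu^{\kappa_0}$.

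Fix a rational generalized crossover $C$ and $k\in\{0,1\}$. Cycle $t$ has the transition matrix

$$G_t=S_{g(t)}\,C(\chi_t)^{1-k}\,M_{\mu_0(t),\mu(t)}\,C(\chi_t)^k .$$

Let $\hat G_t$ be the same product with $g(t)$ replaced by $B\log t$, for $t\ge\max(t_0,2)$.

**Lemma 3.1.1.**

1. *The entries of $\hat G_t$ are power quotients.*
2. *$\|G_\tau-\hat G_t\|_1=O(t^{-1/2})$, uniformly for $t-\sqrt t\le\tau\le t$.*

**Proof.** The rates $\mu,\mu_0,\chi_t$ are power sums, and $x^{B\log t}=t^{B\log x}$ for $x>0$. This gives (1).

If $f(c_\sigma,p)=0$, then $\pi_\sigma=0$ for all $g$. Otherwise

$$\frac{\mathrm d\pi_\sigma}{\mathrm dg}=\pi_\sigma\sum_{\nu:\,f(c_\nu,p)>0}\pi_\nu\log\frac{f(c_\sigma,p)}{f(c_\nu,p)},$$

which is bounded in $g$. Thus the entries of the product defining $G_t$ have bounded partial derivatives in the four parameters $\mu,\mu_0,\chi,g$. Each of the four schedules has derivative $O(1/t)$, and $g(t)-B\log t=O(1/t)$. Hence the parameters of $G_\tau$ and $\hat G_t$ differ by $O(t^{-1/2})$, which gives (2). □

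### 3.2. Entering and leaving the optimal populations

Define the power sum

$$\delta_t=\tfrac12\,s^{-s}\Big(\frac{\mu\mu_0}{\alpha-1}\Big)^{\ell}\asymp\mu^{\kappa_0\ell}\asymp t^{-1/s}. \tag{8}$$

**Proposition 3.2.1.** *For large $t$, all $c\in\mathscr C_{\max}$ and all $p\in\wp$, both $\langle\bar c,G_tp\rangle$ and $\langle\bar c,\hat G_tp\rangle$ are at least $\delta_t$.*

**Proof.** Whatever population it receives, mutation turns the first creature into $c$ with probability at least $(\mu\mu_0/(\alpha-1))^\ell$, by (1). If crossover follows, it changes nothing with probability at least $\frac12$ for large $t$. Now $c$ is a fittest member, and (5) applies. □

**Proposition 3.2.2.** *Suppose that*

$$r=\kappa_0\ell+1,\qquad s>\kappa_0\ell,\qquad \kappa_0\ell<\kappa_0LB\log\rho+1. \tag{9}$$

*Then, from any $p\in\Omega$, the matrix $\hat G_t$ leaves $\Omega$ with probability $o(\delta_t)$.*

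**Proof.** Selection cannot leave $\Omega$, so only two cases arise.

*Case 1: No optimal creature is present after mixing.* Then crossover has changed the population it received, or mutation has hit all $s$ creatures. The probability is at most $O(\chi_t)+(\ell\mu)^s$.

*Case 2: Mixing changes $p$, an optimal creature is present afterwards, and selection draws a non-optimal one.* By (3) and (4), each draw is non-optimal with probability at most $s\rho^{-B\log t}$. Together with (2), the probability of this case is

$$O\big((\mu+\chi_t)\,t^{-B\log\rho}\big)=O\big((\mu+\chi_t)\,\mu^{\kappa_0LB\log\rho}\big). \tag{10}$$

By (9), both bounds are $o(\mu^{\kappa_0\ell})=o(\delta_t)$. □

### 3.3. Convergence to global optima

**Theorem 3.3.1** (Schmitt [7, Theorem 3.3.2]). *Let $f$ be as in Section 2.3, let $C$ be any rational generalized crossover, and let $k\in\{0,1\}$. Let the schedules be given by (6) and (7), subject to (9). Then:*

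1. *The chain $(G_t)_{t\ge t_0}$ is strongly ergodic.*
2. *For large $t$, the invariant vectors of $G_t$ are the multiples of a single $w_t\in\mathscr S$. The limit $w_\infty=\lim_{t\to\infty}w_t$ exists and vanishes outside $\{\bar c: c\in\mathscr C_{\max}\}$.*
3. *$G_t\cdots G_{t_0}v_0\to w_\infty$ for every $v_0\in\mathscr S$.*

**Proof.** *Part 1: The steady states.* Fix $c\in\mathscr C_{\max}$. By Proposition 3.2.1, Lemma 1.2.1 applies to $G_t$ and to $\hat G_t$ for large $t$, with $u=\bar c$ and $\delta=\delta_t$. It yields distributions $w_t$ and $\hat w_t$ that span the respective spaces of invariant vectors.

*Part 2: Convergence of $\hat w_t$.* Lemma 1.2.1 gives $\hat w_t=\delta_t(\mathbf 1-R_t)^{-1}\bar c$. The entries of $R_t$ are power quotients by Lemma 3.1.1(1) and (8). By Cramer's rule, so are the coordinates of $\hat w_t$. They lie in $[0,1]$, so by Lemma 1.3.1 they converge. Let $w_\infty\in\mathscr S$ be the limit of $\hat w_t$.

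*Part 3: The support of $w_\infty$.* Apply Lemma 1.2.2 to $\hat G_t$ twice. For $A=\Omega$, Propositions 3.2.1 and 3.2.2 give $\hat w_t(\wp\setminus\Omega)=o(1)$. The set $A=\mathscr U$ is entered with probability at least $s^{-s}$ by (5). It can be left only if mixing changes the population, so (2) gives $\hat w_t(\wp\setminus\mathscr U)=O(\mu+\chi_t)$. Hence $w_\infty$ is supported on $\Omega\cap\mathscr U$.

*Part 4: The last $\sqrt t$ cycles.* Let $N=\lfloor\sqrt t\rfloor$, and let each of $X_1,\dots,X_N$ be one of the matrices $G_\tau$ with $t-\sqrt t\le\tau\le t$. Lemma 1.2.1(2) for $\hat G_t$ and Lemma 3.1.1(2) give

$$\sup_{v\in\mathscr S}\|X_N\cdots X_1v-\hat w_t\|_1\le2e^{-N\delta_t}+O\big(t^{-1/2}/\delta_t\big). \tag{11}$$

The right-hand side tends to $0$, because $\delta_t\asymp t^{-1/s}$ and $s>2$.

Taking all $X_j=G_t$ and $v=w_t$ shows that $w_t\to w_\infty$, which completes statement (2). Taking $X_N\cdots X_1=G_t\cdots G_{t-N+1}$, and letting $v$ be the distribution before these $N$ cycles, proves statements (1) and (3). □

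**Corollary 3.3.2** (Schmitt [7, Corollaries 3.3.3 and 3.3.4]). *The conclusions of Theorem 3.3.1 also hold if (9) is replaced by the following assumptions. For some $m\ge1$,*

$$r=1/m,\qquad \kappa_0\ell<\kappa_0LB\log\rho+1/m,$$

*and either $C$ is regular crossover and $s>2m\kappa_0\ell$, or $C$ is spot-wise gene-lottery crossover and $s>m\kappa_0\ell$.*

**Proof.** Condition (9) was used only in Proposition 3.2.2. Now $\mu+\chi_t=O(\mu^{1/m})$, so the bound (10) is again $o(\mu^{\kappa_0\ell})$.

For Case 1, divide the population into blocks: the $s/2$ pairs for regular crossover, and the $s$ creatures for gene-lottery crossover. A block stays unchanged unless mutation or crossover chooses it or one of its spots. These choices are independent between blocks, and each block is affected with probability $O(\mu^{1/m})$. In Case 1, every block is affected. This has probability $O(\mu^{s/(2m)})$ or $O(\mu^{s/m})$, respectively, which is $o(\mu^{\kappa_0\ell})$. □

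## 4. Additional extensions of the theory

### 4.1. The limit distribution

Theorem 3.3.1 does not say how $w_\infty$ is shared among several optima. Van Nimwegen et al. [12, Section IV] argue that, under rare mutation, a population visits the genotypes of a connected neutral network equally often. We prove a statement of this kind, with no connectedness assumption. It uses the fast crossover schedule in (9), and we do not assert it for Corollary 3.3.2.

**Theorem 4.1.1.** *Under the hypotheses of Theorem 3.3.1, $w_\infty(\bar c)=1/\#\mathscr C_{\max}$ for every $c\in\mathscr C_{\max}$.*

**Proof.** *Part 1: Removing crossover.* Replacing $C$ by the constant family $\mathbf 1$ preserves the hypotheses and changes $\hat G_t$ by $O(\chi_t)=o(\delta_t)$. By Lemma 1.2.1(2) with $N\to\infty$, it changes $\hat w_t$ by $o(1)$. We may therefore assume that $C=\mathbf 1$.

*Part 2: A balance equation.* Let $\mathscr D$ be the set of optimal $c$ for which $w_\infty(\bar c)$ is largest. Suppose that $\mathscr E=\mathscr C_{\max}\setminus\mathscr D$ is not empty. Let $\nu_t(c,d)=\nu_t(d,c)$ be the probability that mutation turns the creature $c$ into $d$. By (1),

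$$\gamma=\sum_{c\in\mathscr D,\,d\in\mathscr E}\nu_t(c,d)\ge\delta_t .$$

By Proposition 3.2.2, the probability flow out of $\Omega$ in the steady state $\hat w_t$ is $o(\gamma)$. The flow into $\Omega$ equals it.

For $p\in\Omega$, let $h(p)$ be the fraction of positions occupied by $\mathscr D$. Put $h=0$ outside $\Omega$. Let $\Delta(p)$ be the expected change of $h$ in one step of $\hat G_t$ from $p$. Invariance gives

$$\sum_{p\in\wp}\hat w_t(p)\,\Delta(p)=0. \tag{12}$$

The terms with $p\notin\Omega$ are non-negative, and their sum is at most the flow into $\Omega$. They contribute $o(\gamma)$.

For $p\in\Omega$, let $\theta$ be the fraction of $\mathscr D$ among the optimal creatures after mutation, with $\theta=0$ if there are none. Optimal creatures have equal fitness. Thus, given the mutated population and given that selection returns to $\Omega$, the mean of $h$ is $\theta$. By Proposition 3.2.2,

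$$\Delta(p)=\mathrm E\,\theta-h(p)+o(\gamma). \tag{13}$$

*Part 3: Mixed populations.* Call $p\in\Omega$ *mixed* if it meets both $\mathscr D$ and $\mathscr E$. The set of mixed populations is left with probability at least $s^{-s}$, by (5). It is entered from $\mathscr D^s\cup\mathscr E^s$ with probability at most $s\gamma$, and the flow into it from outside $\Omega$ is $o(\gamma)$. Its $\hat w_t$-mass is therefore $O(\gamma)$. Since $\theta=h(p)$ unless a mutation occurs, (13) gives $\Delta(p)=o(1)$. So mixed populations contribute $o(\gamma)$ to (12).

*Part 4: The remaining populations.* Let $p=(d_1,\dots,d_s)\in\mathscr E^s$. Given that $d_\sigma$ mutates into $\mathscr D$, all other creatures stay optimal with probability $1-o(1)$, and position $\sigma$ then contributes $1/s$ to $\theta$. Hence (13) gives

$$\Delta(p)=\frac1s\sum_{\sigma=1}^s\sum_{c\in\mathscr D}\nu_t(d_\sigma,c)+o(\gamma).$$

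For $p=(c_1,\dots,c_s)\in\mathscr D^s$, the number $1-\theta$ is the fraction of $\mathscr E$ among the optimal creatures, except on an event of probability $o(\gamma)$. The same argument gives

$$\Delta(p)=-\frac1s\sum_{\sigma=1}^s\sum_{d\in\mathscr E}\nu_t(c_\sigma,d)+o(\gamma).$$

Both expressions are $O(\gamma)$, so in these terms of (12) we may replace $\hat w_t$ by $w_\infty$ with error $o(\gamma)$. As $w_\infty$ is supported on uniform populations, we obtain

$$\sum_{c\in\mathscr D,\,d\in\mathscr E}\nu_t(c,d)\,\big(w_\infty(\bar c)-w_\infty(\bar d)\big)=o(\gamma).$$

Each difference on the left is a positive constant. The left side is thus at least a positive multiple of $\gamma$, a contradiction. □

### 4.2. Other mutation schedules

The exponent $1/(\kappa_0L)$ in (6) enters the proofs of Section 3 only through (8) and (10). Suppose instead that $\mu(t)=\phi_Mt^{-a}$ with $0<a<1/(2\kappa_0\ell)$. Then $\delta_t\asymp t^{-a\kappa_0\ell}$, and (11) still tends to $0$. Hence Theorem 3.3.1 and Corollary 3.3.2 remain valid if $\kappa_0LB\log\rho$ is replaced by $a^{-1}B\log\rho$ in their hypotheses. This range of $a$ does not depend on the population size.

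## 5. Conclusion

Under the hypotheses of [7], convergence to global optima follows from three estimates.

1. An optimal uniform population is reached in one cycle with probability at least $\delta_t\asymp t^{-1/s}$.
2. The set of optimal populations is left with probability $o(\delta_t)$.
3. During the last $\sqrt t$ cycles, the transition matrix stays within $o(\delta_t)$ of a matrix of power quotients.

The first gives uniqueness of the steady state. Together with the third, it gives existence of the limit and strong ergodicity. Together with the second, it shows that the limit contains only optimal creatures.
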